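# On the Limits of Sound Reductions for Sampling in Two-Variable Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Pu, Wang and Kuželka reduced model sampling for the counting fragment $\mathbf{SC}^2$ to sampling for $\mathbf{FO}^2$ with cardinality constraints. Their reduction adds auxiliary predicates, which are forgotten after sampling. The known reduction for all of $\mathbf C^2$ uses negative weights, and we prove that every reduction of this kind to a fixed sentence needs them.

With nonnegative weights, the output stays at total variation distance $1-o(1)$ from the uniform distribution on functions in which no element has exactly one preimage. This holds even if the weights and cardinality constraints depend on the domain size $n$. More generally, the quantifiers $\exists_{\ge k}$ form a strict hierarchy under these reductions, and we classify the constraints $\forall x\exists_{\in D}y:R(x,y)$ that each level $k\ge1$ can express exactly.

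If the target sentence may grow with $n$, with no bound on its length, then $(\log n)^{\Theta(1)}$ cell types are sufficient, and in the worst case necessary, to reduce a fixed $\mathbf C^2$ sentence exactly to $\mathbf{FO}^2$ with cardinality constraints. Removing the existential quantifiers as well takes $n^{\Theta(1)}$ cell types. No complexity assumption is used.

## 1 Introduction

Fix a function-free first-order sentence $\Gamma$ and a finite domain $\Delta$. Give each predicate one weight for its true atoms and another for its false atoms, and weigh a model by the product over all ground atoms. *Weighted first-order model counting* asks for the total weight of the models. *Weighted first-order model sampling* (WFOMS) asks for a random model, drawn in proportion to its weight. Counting makes sense for arbitrary real weights, but sampling needs nonnegative ones.

For $\mathbf C^2$, the two-variable logic with counting quantifiers, counting can be handled by two reductions. The first replaces counting quantifiers by cardinality constraints [9]. The second, called Skolemization, removes existential quantifiers and ends in the universal fragment $\mathbf{UFO}^2$ [14]. Both add auxiliary predicates, and both use the weight $-1$.

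Wang, Pu, Wang and Kuželka [16] gave a polynomial-time sampler for $\mathbf{FO}^2$ with cardinality constraints. By a reduction with nonnegative weights, they extended it to $\mathbf{SC}^2$, which allows additional conjuncts $\forall x\exists_{=k}y:\varphi$ and $\exists_{=k}x\forall y:\varphi$. They regarded an extension of this reduction to $\mathbf C^2$ as infeasible, because the known encoding has negative weights.

This leaves open whether a different encoding would work. There is no logical obstacle. To say that $x$ has at least two neighbors, an $\mathbf{FO}^2$ sentence can color the edges red and blue and ask for one of each. However, an element of degree $d$ is then counted $2^d-2$ times. The question is whether further predicates, weights and cardinality constraints can undo such distortions.

### 1.1 Our Contribution

We show that no fixed sentence can undo them, and we determine, up to a polynomial, how many types a growing sentence needs.

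We consider reductions that sample an auxiliary structure and then forget the auxiliary predicates and elements. The *level* of the target is the largest threshold $t$ in its conjuncts $\forall x:\alpha(x)\Rightarrow\exists_{\ge t}y:\varphi(x,y)$. Cardinality constraints and unary evidence are always allowed, so level 0 corresponds to $\mathbf{UFO}^2$ and level 1 to $\mathbf{FO}^2$ with these additions. The *width* of the target is its number of cell types, the parameter that governs the exponent of the sampler in [16].

For $k\ge1$, let
$$\Gamma_k:=\big(\forall y\,\exists_{=1}x:R(x,y)\big)\land\big(\forall x\,\neg\exists_{=k}y:R(x,y)\big).$$
Its models are the functions in which no element has exactly $k$ preimages. The sentence $\Gamma_1$ differs by a single negation from the $\mathbf{SC}^2$ sentence for permutations. For nonnegative weights we prove the following.

1. **A strict hierarchy (Theorem 1).** The sentence $\Gamma_k$ reduces exactly to level $k+1$ with constant width. For large $n$, every level-$k$ target of width at most $(\log n)^{1/(3k+6)}$ has total variation error at least $1-2\exp(-n^{1/8})$.
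2. **A classification (Theorem 2).** For $k\ge1$ and nonempty $D\subseteq\mathbb N$, the constraint "every out-degree lies in $D$" reduces exactly to level $k$ with bounded width if and only if $D$ is finite or contains all integers $\ge k$. At level 1, the only infinite sets are therefore $\mathbb N$ and $\mathbb N\setminus\{0\}$.
3. **An upper bound (Theorem 3).** Every fixed $\mathbf C^2$ sentence reduces *exactly* to level 1 with width $(\log n)^{O(1)}$. The target depends on $n$, and its cardinality constraint may be long.
4. **Skolemization (Theorem 4).** For exact reductions to level 0, the worst-case width is $n^{\Theta(1)}$.

These results limit encodings, not running times: $\mathbf C^2$ can be sampled in polynomial time by direct algorithms [17].

### 1.2 Related Work

WFOMS was introduced in [15] for $\mathbf{UFO}^2$. The closest work to ours is [16], from which we take the notions of sound reduction and cell type. Its journal version [17] samples from all of $\mathbf C^2$ by building the counting quantifiers into domain recursion, and keeps the reduction as a more practical route for a subfragment. The recent sampler of Zou et al. [18] also treats the quantifiers directly. Theorem 1 shows that no fixed translation into $\mathbf{FO}^2$ by auxiliary predicates can replace these algorithms.

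Signed reductions for counting were developed in [14, 1, 7, 9]. Tóth and Kuželka [13] measured such encodings by their number of valid 1-types and improved the upper bounds. Kazemi et al. [6] avoided Skolemization for certain sentences by domain recursion. Negative or complex parameters are known to add expressive power to probabilistic logic programs [2] and Markov logic networks [8]. Meng et al. [11] proved an exponential lower bound for compiling grounded $\mathbf{FO}^2$ sentences into DNNF circuits. We know of no earlier lower bound for nonnegative first-order encodings with auxiliary predicates and cardinality constraints.

Our proofs use several classical ideas. The resampling step is a form of the switching method for random graphs (see, e.g., [10]). The concentration step is Gibbs conditioning by the method of types [4], combined with integer programming proximity [3]. We also use Dirichlet's approximation theorem, Hermite interpolation and extrapolation by finite differences.

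## 2 Preliminaries

### 2.1 Sampling Problems and Their Representations

Predicates have arity one or two, and equality is allowed. We write $|P|$ for the number of true ground atoms of $P$. A *cardinality constraint* is a Boolean combination of comparisons between such numbers and constants. Over a fixed domain, it can express any condition on the vector $(|P|)_P$.

A *problem* is a tuple $\mathfrak S=(\Gamma,\Delta,w,\bar w)$ with nonnegative real weights whose models have positive total weight. A *random model* of $\mathfrak S$ is drawn in proportion to its weight. Unspecified weights are 1, and a problem is *uniform* if all its weights are 1.

**Definition 1 (Representation).** A *representation* of $\mathfrak S$ is a problem $\mathfrak S'$ whose domain $\Delta'$ and vocabulary contain those of $\mathfrak S$. Its *output* is a random model of $\mathfrak S'$, restricted to the domain and vocabulary of $\mathfrak S$. Its *error* is the total variation distance between the output and a random model of $\mathfrak S$. It is *exact* if the error is 0.

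An exact representation is a sound reduction in the sense of [16] whose mapping function is a projection. The reductions to Scott normal form and from $\mathbf{SC}^2$ in [16] are of this kind.

**Remark 1.** The general definition in [16] allows any polynomial-time mapping function, and our lower bounds do not cover that generality. Some restriction is needed for a result like Theorem 1. An arbitrary map could read a model of a trivial sentence over a larger domain as random bits, and run the sampler of [17] on them.

### 2.2 Types, Tables and Levels

A *1-type* fixes the truth values of all atoms $P(x)$ and $R(x,x)$. A *2-table* fixes those of all atoms $R(x,y)$ and $R(y,x)$ for distinct $x,y$. We use sentences of the form
$$\forall x\forall y:\psi(x,y)\ \land\ \bigwedge_{i\in[m]}\forall x:\big(\alpha_i(x)\Rightarrow\exists_{\ge t_i}y:\varphi_i(x,y)\big)\ \land\ \Upsilon\ \land\ \Lambda .\tag{1}$$
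Here $\psi,\alpha_i,\varphi_i$ are quantifier-free and constant-free, $t_i\ge1$, $\Upsilon$ is a cardinality constraint, and the *evidence* $\Lambda$ is a conjunction of unary ground literals. We call the $m$ middle conjuncts *demands*.

**Definition 2 (Level and width).** A problem on a sentence (1) has *level* $k$ if every $t_i\le k$. In particular, level 0 means $m=0$. Its *width* is $2^m$ times the number of 1-types that satisfy $\psi(x,x)$.

The width counts the cell types of [16] whose 1-type is valid. It does not restrict the number of 2-tables, the weights, the lengths of $\psi$ and $\Upsilon$, or the size of $\Delta'$.

### 2.3 Finite Degree Constraints Have Level One

For $D\subseteq\mathbb N$, the formula $\exists_{\in D}y:\varphi$ says that the number of witnesses lies in $D$. The next lemma is a guarded version of the encoding in [9, 16].

**Lemma 1.** *Let $D$ be finite and nonempty, and let $\alpha,\varphi$ be quantifier-free. A conjunct $\forall x:\alpha(x)\Rightarrow\exists_{\in D}y:\varphi(x,y)$ can be replaced by universal conjuncts, cardinality constraints and demands of threshold 1, giving an exact representation. The numbers of new predicates and demands depend only on $D$.*

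*Proof.* Add binary predicates $F_1,\dots,F_{\max D}$, and make each a function by $\forall x\exists y:F_i(x,y)$ and $|F_i|=|\Delta'|$. For $j\in D$, add a unary predicate $B_j$ with $w(B_j)=1/j!$.

If $\alpha(x)$ fails, require that no $B_j(x)$ holds and every $F_i(x,x)$ holds. Otherwise require exactly one $B_j(x)$. For this $j$, require that $F_1(x,\cdot),\dots,F_j(x,\cdot)$ partition $\varphi(x,\cdot)$ and that $F_i(x,x)$ holds for $i>j$.

An element satisfying $\alpha$ with $j\in D$ witnesses then has $j!$ choices, each of weight $1/j!$. It has no choice if $j\notin D$. ∎

Let $\mathbf C^2_k$ consist of the two-variable sentences built from Boolean connectives and quantifiers $\exists_{\ge t}$ with $1\le t\le k$. Thus $\mathbf C^2_1=\mathbf{FO}^2$ and $\mathbf C^2=\bigcup_k\mathbf C^2_k$.

**Lemma 2.** *Let $\Phi$ be the conjunction of a $\mathbf C^2_k$ sentence and an $\mathbf{SC}^2$ sentence. Every problem on $\Phi\land\Upsilon\land\Lambda$ has an exact level-$k$ representation over the same domain, of width bounded in terms of $\Phi$ and the vocabulary.*

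*Proof.* Replace each conjunct $\exists_{=j}x\forall y:\varphi$ by $|U|=j$ and $\forall x:U(x)\Leftrightarrow\forall y:\varphi$, with $U$ fresh. Treat the conjuncts $\forall x\exists_{=j}y:\varphi$ by Lemma 1.

In what remains, repeatedly replace an innermost subformula $\exists_{\ge t}y:\varphi$ by a fresh atom $A(x)$, and symmetrically for the other variable. Each time, add the demand $A(x)\Rightarrow\exists_{\ge t}y:\varphi$, and encode $\neg A(x)\Rightarrow\exists_{\in\{0,\dots,t-1\}}y:\varphi$ by Lemma 1. Finally, quantify the remaining quantifier-free formula universally. ∎

Lower bounds against level $k$ therefore apply to all these sentences, whether or not they are in normal form.

### 2.4 Notations

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$, and $\mathbf 1_D$ is the indicator of $D$. For vectors, $|v|=\sum_cv_c$, $v!=\prod_cv_c!$ and $\lambda^v=\prod_c\lambda_c^{v_c}$. Logarithms are natural unless a base is shown.

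## 3 A Lower Bound for Threshold Quantifiers

### 3.1 An Intuitive Example

This subsection is only motivation. In a random model of $\Gamma_1$, the fraction of elements of degree $d$ is roughly proportional to $g(d)/d!$, where
$$g=(1,0,1,1,1,\dots).$$

At level 1, demanding a red edge of weight $a$ and a blue edge of weight $b$ produces the sequence $(a+b)^d-a^d-b^d+0^d$. By inclusion–exclusion, other demands also produce finite sums of exponentials. If such a sum equals 1 for all $d\ge2$, it also equals 1 at $d=1$. So it cannot be $g$.

Two things are missing from this argument. First, the elements of a random model are not independent, since auxiliary relations and cardinality constraints couple them. Section 3.3 removes this dependence at the price of a small error.

Second, small errors matter. For $d\ge1$, the sequence $1-2^{-\ell(d-1)}$ is a nonnegative combination of $\ell$ red–blue sequences, and it tends to $g(d)$ as $\ell$ grows. Section 3.4 shows that a good approximation needs many types.

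### 3.2 A More General Statement

Fix an integer $k\ge1$, a real $\mu>0$, and an infinite set $D\subseteq\mathbb N$ that omits some integer $\ge k$. Let
$$p(d)=\gamma\,\mathbf 1_D(d)\,\mu^d/d!,$$
where $\gamma$ normalizes $p$ to a probability distribution.

Consider a level-$k$ problem over $\Delta'$ with a binary predicate $R$. Fix two $n$-element sets $\Delta_1,\Delta_2\subseteq\Delta'$, which may be equal. An *edge* is a pair $(x,y)\in\Delta_1\times\Delta_2$ satisfying $R(x,y)$. The *degree* of $x\in\Delta_1$ is the number of edges leaving it. A structure is *typical* if:

- **(T1)** at most $n^{1/10}$ edges enter each element, and at most $\sqrt n$ edges are loops;
- **(T2)** for every $d$, the fraction of $\Delta_1$ that has degree $d$ is within $n^{-1/10}$ of $p(d)$.

**Proposition 1.** *Let $\omega=(\log n)^{1/(3k+6)}$ if $D$ is cofinite, and let $\omega$ be any constant otherwise. For all sufficiently large $n$ and every level-$k$ problem of width at most $\omega$, a random model is typical with probability at most $\exp(-n^{1/8})$.*

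The proof is completed in Section 3.5. Throughout, $2^m\le\omega$, and asymptotic estimates are uniform over the problem.

### 3.3 Partitioning the Domain

Put $r=\lceil n^{1/3}\rceil$. Given a structure and an $r$-element set $X\subseteq\Delta_1$, let $Y$ be the set of elements entered by an edge from $X$. For $x\in X$, define the *residual thresholds*
$$\rho_i(x)=\max\big(0,\ t_i-|\{y\in\Delta'\setminus Y:\varphi_i(x,y)\}|\big)$$
if $\alpha_i(x)$ holds, and $\rho_i(x)=0$ otherwise. The structure is *clean for $X$* if:

- **(C1)** $X\cap Y=\emptyset$, and each $y\in Y$ is entered from exactly one element of $X$, its *owner*;
- **(C2)** if $x\in X$, $y\in Y$, $\rho_i(x)>0$ and $\varphi_i(x,y)$ holds, then $x$ owns $y$.

**Lemma 3.** *A structure satisfying (T1) is clean for a uniformly random $X$ with probability $1-o(1)$.*

*Proof.* For $x\in\Delta_1$ and $i\in[m]$, consider the elements $y\in\Delta'$ such that $\varphi_i(x,y)$ holds and $(x,y)$ is not an edge. Let $B_{x,i}$ consist of $k$ of them, or of all of them if there are fewer than $k$.

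Call a pair of distinct elements $x,x'\in\Delta_1$ *bad* if $(x,x')$ is an edge, or both have an edge to a common element, or $x'$ has an edge into some $B_{x,i}$. By (T1), the number of bad pairs is at most
$$n^{11/10}+n^{12/10}+mkn^{11/10}=O(n^{6/5}).$$
Hence $X$ contains a bad pair or an element with a loop with probability at most $O(n^{6/5})(r/n)^2+\sqrt n\,r/n=o(1)$.

Suppose it contains neither. Then (C1) holds, and $B_{x,i}\cap Y=\emptyset$ for all $x\in X$. If $|B_{x,i}|=k$, then $\rho_i(x)=0$. Otherwise, every $y$ with $\varphi_i(x,y)$ lies in $B_{x,i}$ or is owned by $x$. This gives (C2). ∎

Now fix $X$ and an integer $L\ge1$. In a clean model, group the elements of $X$ of degree at most $L$ by their 1-type and their vector $\rho(x)$. We call the groups *cells*. Since $k+1\le2^k$, there are at most $J:=\lfloor\omega^k\rfloor$ cells.

Let $Y_C$ be the set of elements owned by members of a cell $C$. The *color* of an element $y$ with owner $x$ is the set $\{i\in[m]:\varphi_i(x,y)\}$. For $x\in C$, let $v(x)$ be the vector that counts the elements owned by $x$ in each of the $2^m$ colors. For $\rho\in\{0,\dots,k\}^m$, put
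$$U_\rho=\Big\{v\in\mathbb N^{2^m}:\ \sum_{c\ni i}v_c\ge\rho_i\text{ for all }i\in[m]\Big\}.$$
Let $V_C=\{v\in U_\rho:|v|\le L\}$, where $\rho$ is the residual vector of $C$.

The *trace* of a clean model records three things:

- the cells $C$ and the sets $Y_C$;
- for each $C$ and each $y\in Y_C$, the multiset of 2-tables of the pairs $(x,y)$ with $x\in C$;
- all ground literals outside these 2-tables.

**Lemma 4.** *Condition a random model on being clean for $X$ and on a trace of positive probability. For each cell $C$, the sum $T_C=\sum_{x\in C}v(x)$ is then fixed. The tuple $(v(x))_{x\in C}$ ranges over all tuples in $V_C^{\,C}$ with sum $T_C$, with probability proportional to $\prod_{x\in C}1/v(x)!$.*

*Proof.* Take one clean model with the given trace. Every other such model is a *rearrangement* of it, obtained by permuting, for each $C$ and $y\in Y_C$, the 2-tables of the pairs $(x,y)$ with $x\in C$.

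The members of a cell share their 1-type. A rearrangement therefore preserves the universal conjunct, the evidence, all cardinalities and the weight. It also preserves the number of witnesses of every element outside the cells, for every demand. The set $Y$, the residual thresholds, the colors and (C1) are unchanged. Condition (C2) is preserved because tables move only between elements with the same 1-type and the same residual vector.

By (C2), an element $x\in C$ meets its demands exactly when $v(x)\in U_{\rho(x)}$. It stays in its cell exactly when $|v(x)|\le L$. So a rearrangement is a clean model with the given trace if and only if $v(x)\in V_C$ for all $C$ and $x\in C$. All these models have the same weight.

For each $y\in Y_C$, the number of arrangements of its tables with a prescribed owner does not depend on that owner. Thus all admissible assignments of owners are equally likely. Exactly $T_C!/\prod_xv(x)!$ assignments give the tuple $(v(x))_{x\in C}$. ∎

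The histogram of such a tuple is close to a Poisson law restricted to $V_C$. We need this uniformly in $T_C$ and in growing dimension. The proof is in Appendix A.

**Lemma 5.** *Let $V\subseteq\{v\in\mathbb N^K:|v|\le L\}$, $1\le s\le r$ and $r\ge2$. Draw $(v^1,\dots,v^s)$ from the tuples in $V^s$ with a given attainable sum, with probability proportional to $\prod_j1/v^j!$. Let $\nu\in\mathbb N^V$ be its histogram. There is $\lambda\in(0,\infty)^K$ such that the distribution $p_\lambda(v)\propto\lambda^v/v!$ on $V$ satisfies, for all $u>0$,*
$$\mathbb P\big[\|\nu-s\,p_\lambda\|_1>u+1\big]\le\exp\Big(O\big((L+1)^{3K+3}\log r\big)-\frac{u^2}{2r}\Big).$$
*The implied constant is absolute.*

### 3.4 Separating the Degree Laws

A *threshold sequence* is given by a vector $\rho\in\{0,\dots,k\}^m$ and positive *rates* $\lambda_c$ for $c\subseteq[m]$. It is defined by
$$g(d)=d!\sum_{v\in U_\rho,\ |v|=d}\lambda^v/v!.$$
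Equivalently, $g(d)$ is the total weight of the *admissible* words of $d$ colors, meaning those whose vector of letter counts lies in $U_\rho$. Write $a=\sum_c\lambda_c$ for the total rate. Appending a letter preserves admissibility, so
$$g(d+1)\ge a\,g(d).\tag{2}$$

**Lemma 6.** *Let $J\ge1$, and let $G$ be a nonnegative linear combination of at most $J$ threshold sequences. Then $|G(d)-\mathbf 1_D(d)|>\delta$ for some $d\le L$ in each of the following cases.*

*(a) $D$ is cofinite, $h=\max(\mathbb N\setminus D)\ge k$, and*
$$N=(2^mJ+2)(mk+h+1),\qquad A=8(4N)^N,\qquad L=4N,\qquad\delta=A^{-3N}.$$

*(b) Some $d_0>mk$ satisfies $d_0\in D$ and $d_0-1\notin D$, and $L=d_0+1$, $\delta=1/(8d_0)$.*

*Proof.* Suppose that $|G(d)-\mathbf 1_D(d)|\le\delta$ for all $d\le L$.

(a) We construct a linear functional that is small on $G$ and at least 1 on $\mathbf 1_D$.

*Step 1: discarding large rates.* By (2), a sequence with total rate above $A$ satisfies $g(d)\le\delta\,g(L)$ for $d\le N$. Since $G(L)\le2$, deleting these sequences leaves a combination $G'$ with
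$$|G'(d)-\mathbf 1_D(d)|\le3\delta\qquad(d\le N).\tag{3}$$

*Step 2: inclusion–exclusion.* For a remaining sequence $g$, let $I_0=\{i:\rho_i>0\}$. For $I\subseteq I_0$, let $a_I=\sum_{c\cap I=\emptyset}\lambda_c$. Inclusion–exclusion over the violated inequalities of $U_\rho$ gives
$$\sum_dg(d)\frac{z^d}{d!}=\sum_{I\subseteq I_0}(-1)^{|I|}B_I(z)\,e^{a_Iz}.\tag{4}$$
Here $B_I(z)$ is the sum of $\lambda^vz^{|v|}/v!$ over the vectors $v$ that are supported on colors meeting $I$ and violate every inequality indexed by $I$. It is a polynomial of degree at most $mk$, and $B_I(0)=1$.

*Step 3: an additive rounding.* Dirichlet's theorem states that, for $j$ reals and an integer $b\ge1$, some positive integer $Q\le b^j$ multiplies each of them to within $1/b$ of an integer. Apply it with $b=4\cdot2^m$ to the rates of all remaining sequences. There are at most $N$ rates, so $Q\le(4N)^N=A/8$.

Let $\sigma(z)=\lfloor Qz+\tfrac12\rfloor$. Each $a_I$ is a sum of at most $2^m$ rates. Hence $Qa_I$ is within $1/4$ of an integer, and
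$$\sigma(a_I)=\sum_{c\cap I=\emptyset}\sigma(\lambda_c).\tag{5}$$

*Step 4: interpolation.* Take as nodes $0$, $1$, and the numbers $a_I$ of all remaining sequences. Give each distinct node multiplicity $mk+h+1$. The function $\sigma$ is constant near each node. Let $P(z)=\sum_{d<N}P_dz^d$ be its Hermite interpolant. At every node $z$ we then have
$$P(z)=\sigma(z),\qquad P^{(j)}(z)=0\quad(1\le j\le mk+h).$$

To bound the coefficients, list the nodes with multiplicity as $z_0\le z_1\le\cdots$. They lie in $[0,A]$, where $0\le\sigma\le2QA$. Let $j\ge1$. If $\sigma(z_i)=\sigma(z_{i+j})$, the divided difference $\sigma[z_i,\dots,z_{i+j}]$ vanishes. Otherwise $z_{i+j}-z_i\ge1/(2Q)$. Induction on $j$ gives
$$|\sigma[z_i,\dots,z_{i+j}]|\le2QA\,(4Q)^j.$$
Newton's interpolation formula now yields
$$\sum_d|P_d|\le2QA\sum_{j<N}(4Q)^j(1+A)^j\le(8QA)^N\le A^{2N}.\tag{6}$$

*Step 5: evaluation.* The functional $F\mapsto\sum_dP_dF^{(d)}(0)$ sends $z^je^{az}$ to $P^{(j)}(a)$. Applying it to (4) and using (5), we obtain
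$$\sum_dP_d\,g(d)=\sum_{I\subseteq I_0}(-1)^{|I|}\sigma(a_I)=\sum_c\sigma(\lambda_c)\sum_{I\subseteq I_0\setminus c}(-1)^{|I|}=\sum_{c\supseteq I_0}\sigma(\lambda_c).$$

If $c\supseteq I_0$, then the word consisting of $h$ copies of $c$ is admissible, because $h\ge k$. Hence $g(h)\ge\sum_{c\supseteq I_0}\lambda_c^h$. Moreover $\sigma(\lambda_c)\le(2Q\lambda_c)^h$, since either $\sigma(\lambda_c)=0$ or $1\le\sigma(\lambda_c)\le2Q\lambda_c$. It follows that $\sum_dP_d\,g(d)\le(2Q)^hg(h)$. Summing over the sequences and using (3) at $h\notin D$ gives
$$\sum_dP_d\,G'(d)\le(2Q)^hG'(h)\le3\delta A^N.$$

On the other hand, the node $0$ gives $P_0=\dots=P_h=0$. Therefore
$$\sum_dP_d\mathbf 1_D(d)=P(1)=Q\ge1.$$
By (3) and (6), we get $1\le3\delta A^N+3\delta A^{2N}\le6A^{-N}<1$, a contradiction.

(b) Put $d=d_0$. At most $mk$ letters suffice to certify that a word is admissible. So every admissible word of length $d$ arises by inserting a letter into an admissible word of length $d-1$. This gives $g(d)\le d\,a\,g(d-1)$, and with (2),
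$$g(d)^2\le d\,g(d-1)\,g(d+1).$$
By the Cauchy–Schwarz inequality, the same holds for $G$. Then $(7/8)^2\le(1-\delta)^2\le d\delta(1+\delta)\le9/64$, a contradiction. ∎

### 3.5 The Hierarchy Is Strict

*Proof of Proposition 1.* If $D$ is cofinite, take $L$ and $\delta$ from Lemma 6(a). Then $N=O(\omega^{k+2})=O((\log n)^{1/3})$ and $\log(1/\delta)=O(N^2\log N)=o(\log n)$. Otherwise, both $D$ and its complement are infinite, and Lemma 6(b) applies with constants $L$ and $\delta$. In both cases,
$$J,\qquad1/\delta,\qquad\max_{d\le L}\,d!/\mu^d,\qquad(L+1)^{3\cdot2^m+3}\qquad\text{are all }n^{o(1)}.\tag{7}$$

Let $E_X$ be the event that the model is clean for $X$ and that, for each $d\le L$, the fraction of $X$ with degree $d$ is within $2n^{-1/10}$ of $p(d)$. By Lemma 3 and Hoeffding's inequality for sampling without replacement, a typical model satisfies $E_X$ for at least half of the sets $X$. Thus
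$$\mathbb P[\text{typical}]\le2\max_X\mathbb P[E_X].\tag{8}$$

Fix $X$, and condition on cleanness and on a trace. Apply Lemmas 4 and 5 to each cell $C$, with $u=rn^{-1/10}$, to obtain a vector $\lambda_C$. By (7), except with probability $\exp(n^{o(1)}-n^{2/15}/2)$, the histogram of every cell is within $u+1$ of $|C|\,p_{\lambda_C}$.

Suppose that this happens and that $E_X$ also holds. Let $g_C$ be the threshold sequence with the residual vector of $C$ and rates $\lambda_C/\mu$. For $d\le L$, the probability of $|v|=d$ under $p_{\lambda_C}$ is $\mu^dg_C(d)/(Z_C\,d!)$, where $Z_C$ is a normalizing constant. Put
$$G=\sum_C\frac{|C|}{r\gamma Z_C}\,g_C.$$
Comparing the two estimates for the fraction of $X$ with degree $d$, we find that for every $d\le L$,
$$|G(d)-\mathbf 1_D(d)|\le\frac{d!}{\gamma\mu^d}\Big(2n^{-1/10}+\frac{J(u+1)}r\Big)\le n^{-1/10+o(1)}<\delta.$$
This contradicts Lemma 6. Hence $\mathbb P[E_X]\le\exp(n^{o(1)}-n^{2/15}/2)$. Since $2/15>1/8$, the proposition follows from (8). ∎

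**Theorem 1.** *Fix $k\ge1$. The uniform problem on $\Gamma_k$ over $n>k$ elements has an exact level-$(k+1)$ representation of constant width. For sufficiently large $n$, every level-$k$ representation of width at most $(\log n)^{1/(3k+6)}$ has error at least $1-2\exp(-n^{1/8})$.*

*Proof.* The first claim follows from Lemma 2, since $\Gamma_k$ can be written in $\mathbf C^2_{k+1}$.

For the second, take $\Delta_1=\Delta_2=\Delta$ and $D=\mathbb N\setminus\{k\}$. The mean of $p$ is continuous in $\mu$ and has limits $0$ and $\infty$, so we can choose $\mu$ to make it 1. By Proposition 1, it suffices to show that a random model of $\Gamma_k$ fails to be typical with probability at most $\exp(-n^{1/8})$.

There are $n!/\prod_xd_x!$ functions with degrees $(d_x)_{x\in\Delta}$. The degrees are therefore distributed as $n$ independent samples from $p$, conditioned to sum to $n$. The law $p$ has mean 1, finite variance, and two consecutive integers in its support. By the local central limit theorem [5], the conditioning event has probability $\Theta(n^{-1/2})$. Hoeffding's inequality and a union bound over $d\le n$ show that (T2) fails with probability $O(n^{3/2}\exp(-2n^{4/5}))$. For $d>n$, (T2) holds trivially when $n$ is large.

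Exactly one edge enters each element. Given the degrees, the probability of at least $j\le n/2$ loops is at most
$$\sum_{|S|=j}\frac{\prod_{x\in S}d_x}{n(n-1)\cdots(n-j+1)}\le\frac{2^j}{j!}.$$
Taking $j=\lceil\sqrt n\rceil$ bounds the probability that (T1) fails. ∎

By Lemma 2, the case $k=1$ covers every fixed $\mathbf{FO}^2$ or $\mathbf{SC}^2$ target sentence, with arbitrary $n$-dependent nonnegative weights, cardinality constraints and evidence.

## 4 A Generalization to Arbitrary Degree Constraints

For a nonempty set $D\subseteq\mathbb N$, let $\Psi_D:=\forall x\exists_{\in D}y:R(x,y)$. We do not assume that $D$ is definable in $\mathbf C^2$. The following result therefore also covers modulo counting quantifiers, for which lifted counting is available [12].

**Theorem 2.** *Fix $k\ge1$. The uniform problems on $\Psi_D$ have exact level-$k$ representations of width bounded independently of $n$ if and only if $D$ is finite or contains every integer $\ge k$.*

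*Proof.* If $D$ is finite, use Lemma 1. If $D$ contains every integer $\ge k$, add a unary predicate $B$ with the demand $B(x)\Rightarrow\exists_{\ge k}y:R(x,y)$. By Lemma 1, require elements outside $B$ to have degree in $D\cap\{0,\dots,k-1\}$. If that set is empty, require $B$ everywhere.

Conversely, let $D$ be infinite and omit an integer $\ge k$. Suppose that exact representations of bounded width exist. Add a unary predicate $V$, fixed to $\Delta$ by evidence. Add a predicate $R'$ with
$$R'(x,y)\Leftrightarrow V(x)\land V(y)\land R(x,y),\qquad w(R')=1/n.$$
This at most doubles the width.

By exactness, the rows $R(x,\cdot)$ of the output are now independent. Each has degree $d$ with probability proportional to $\mathbf 1_D(d)\binom ndn^{-d}$. Since
$$0\le\frac1{d!}-\binom ndn^{-d}\le\frac{d^2}{n\cdot d!},$$
this law has bounded mean and is within $O(1/n)$ of $p$ with $\mu=1$. Hoeffding's inequality gives (T2) with probability $1-o(1)$.

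Each atom $R(x,y)$ holds with probability $O(1/n)$, independently for different $x$. So the number of edges entering a given element, and likewise the number of loops, is at least $j$ with probability at most $O(1)^j/j!$. This gives (T1) with probability $1-o(1)$, contradicting Proposition 1. ∎

The running example of [16], graphs without isolated vertices, has level 1. Raising the minimum degree to two already leaves that level.

**Corollary 1.** *Fix $k\ge1$. Every exact level-$k$ representation of the uniform distribution on simple graphs with $n$ labeled vertices and minimum degree at least $k+1$ has width $\Omega((\log n)^{1/(3k+6)})$.*

*Proof.* Using evidence, split the vertices into sets $\Delta_1,\Delta_2$ of equal size $n'$ and a set $\Delta_0$ of size $k+2$ or $k+3$. Add universal conjuncts saying that $\Delta_1$ and $\Delta_2$ are independent sets, and that $\Delta_0$ is a clique joined to all of $\Delta_2$ and to none of $\Delta_1$. Give each edge from $\Delta_1$ to $\Delta_2$ the extra weight $1/n'$. The width grows by a constant factor.

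The degree condition now holds automatically outside $\Delta_1$. The edges from $\Delta_1$ to $\Delta_2$ are thus distributed as in the previous proof, with $D=\{k+1,k+2,\dots\}$. The cofinite case of Proposition 1 applies. ∎

## 5 Exact Reductions with Growing Sentences

### 5.1 Polylogarithmic Width Suffices at Level One

The approximation $1-2^{-\ell(d-1)}$ from Section 3.1 never becomes exact. We obtain an exact reduction by writing the missing mass as a signed sum, and absorbing its negative terms into the main term. Throughout this subsection, the domain has $n\ge2$ elements.

We first show that weights may depend on cardinalities.

**Lemma 7.** *Let $c\ge1$ be an integer, and let $W$ be a nonnegative integer function of the cardinalities $(|P|)_P$ with values below $2^{(n+1)^c}$. Using $2c$ new predicates and $2c$ demands of threshold 1, one can make the expansions of each model weigh $n!^{\,c}\,W$ times its original weight in total.*

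*Proof.* For $0\le i<c$, add a unary predicate $Z_i$ with $w(Z_i)=2^{(n+1)^i}$, and a permutation $\Pi_i$ that preserves $Z_i$. The permutation is defined by two demands, the constraint $|\Pi_i|=n$, and a universal conjunct.

For each $z_i$, there are $\binom n{z_i}z_i!(n-z_i)!=n!$ choices of $(Z_i,\Pi_i)$ with $|Z_i|=z_i$. So the expansions with sizes $(z_i)_i$ contribute the factor $n!^{\,c}2^z$, where $z=\sum_iz_i(n+1)^i$. Add the cardinality constraint that bit $z$ of $W$ is 1. ∎

Consider at most $n$ *rows*, where row $x$ has $d_x$ edges and $2\le d_x\le n$. A *decoration* gives each row a label and colors each edge red or blue, using both colors in every row. Its *profile* lists, for each label, the numbers of rows, red edges and blue edges with that label.

**Lemma 8.** *There are a set of $O(\log n)$ labels and a nonnegative function $W$ of profiles, both depending only on $n$, such that the sum of $W$ over all decorations of any such collection of rows is 1. The values of $W$ are rational, with a common denominator and numerators of $n^{O(1)}$ bits.*

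*Proof.* For integers $a,b,q\ge0$ and $d\ge2$, put
$$\beta_{a,b}(d)=(a+b)^d-a^d-b^d,\qquad f_q(d)=q^d-q.$$
The number $\beta_{a,b}(d)$ is the sum of $a^{\#\mathrm{red}}b^{\#\mathrm{blue}}$ over the colorings of $d$ edges that use both colors.

We have $f_0=f_1=0$ and $f_{a+b}=\beta_{a,b}+f_a+f_b$. Following the binary expansion of $q$, we can write $f_q$ as a nonnegative integer combination of $O(\log(q+2))$ functions $\beta_{a,b}$.

Let $M=n^7$ and $T=n^9$. For $q\in[n^2]$, define $\bar f_q(d)=f_T(d)-M^df_q(d)$. Then
$$\bar f_q=\beta_{qM,\,T-qM}+f_{T-qM}+q\,f_M.$$
Hence $f_T$, $\bar f_q$ and $f_q$ are each nonnegative integer combinations of $B=O(\log n)$ functions $\beta_{a,b}$, with all parameters and coefficients at most $n^{O(1)}$.

For a function $f$ and a set $S$ of rows, write $f[S]=\prod_{x\in S}f(d_x)$ and $e(S)=\sum_{x\in S}d_x$. Let $X$ be the set of all rows. Since $T^d=f_T(d)+T$,
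$$T^{e(X)}=f_T[X]+\sum_{\emptyset\ne S\subseteq X}T^{|S|}f_T[X\setminus S].\tag{9}$$

For nonempty $S$, the product $f_q[S]$ is a monic polynomial in $q$ of degree $e=e(S)\le n^2$, and it vanishes at $q=0$. Its $e$-th finite difference is $e!$, so
$$1=\sum_{q=1}^e\frac{(-1)^{e-q}}{q!\,(e-q)!}\,f_q[S].\tag{10}$$
Multiply the summand for $S$ in (9) by (10). In the first term of (9), substitute
$$f_T(d)=\big(1-\tfrac1n\big)f_T(d)+\tfrac1n\bar f_q(d)+\tfrac1nM^df_q(d)$$
in every row, and average over $q\in[n^2]$. The result is
$$T^{e(X)}=\sum_{q\in[n^2]}\ \sum_{X=S_0\sqcup S_1\sqcup S_2}c_q(S_0,S_1,S_2)\;f_T[S_0]\,\bar f_q[S_1]\,f_q[S_2],\tag{11}$$
where, with $e=e(S_2)$,
$$c_q=\frac{(1-1/n)^{|S_0|}M^e}{n^{2+|S_1|+|S_2|}}+\mathbf 1[S_1=\emptyset,\ q\le e]\,\frac{(-1)^{e-q}\,T^{|S_2|}}{q!\,(e-q)!}.$$

These coefficients are nonnegative. Indeed, if the second term is present, then $S_1=\emptyset$, $j:=|S_2|\ge1$ and $e\ge2j$. Since $(1-1/n)^n\ge1/4$, the first term is at least $n^{13j}/(4n^2)\ge n^{9j}=T^j$.

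Take $\{0,1,2\}\times[B]$ as the label set. In (11), expand each of the three functions into its $B$ terms, and each $\beta_{a,b}$ into colorings. For each $q$ this gives a sum over decorations, whose summand is nonnegative and depends only on $q$ and the profile. Define $W$ by summing over $q$ and dividing by $T^{e(X)}$, which is also determined by the profile. Set $W=0$ on vectors that are not profiles.

A common denominator is $n^{n+2}\,T^{n^2}(n^2)!$. Each value is a sum of $n^2$ products of polynomially many numbers of polynomial bit length, which bounds the numerators. ∎

**Theorem 3.** *For every $\mathbf C^2$ sentence $\Phi$ there is a constant $c$ with the following property. For every cardinality constraint $\Upsilon$ on its vocabulary, every problem on $\Phi\land\Upsilon$ over $n\ge2$ elements has an exact level-1 representation over the same domain, of width $O(\log^cn)$. For $\Gamma_1$, width $O(\log n)$ suffices.*

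*Proof.* Start from the representation in Lemma 2. Consider a demand $\alpha(x)\Rightarrow\exists_{\ge t}y:\varphi(x,y)$ with $t\ge2$. Regard the elements satisfying $\alpha$ as rows, and their witnesses as edges.

Add predicates that label the rows as in Lemma 8 and color each edge red or blue. Also add defined predicates whose cardinalities form the profile. Labels are mutually exclusive, so the number of valid 1-types grows by a factor $O(\log n)$.

Replace the demand by the requirement that each row falls into one of the following disjoint cases:

- for some $1\le j\le t-2$, it has exactly $j$ red edges and at least $t-j$ blue edges;
- it has at least $t-1$ red edges and at least one blue edge.

Together, the cases say that the row has at least $t$ edges and uses both colors. Record the case by unary predicates, and encode the exact counts by Lemma 1. This adds a constant number of demands, all with thresholds below $t$.

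Finally, clear the denominator of $W$ and apply Lemma 7. A structure that violates the old demand has no expansion. For a structure that satisfies it, Lemma 8 shows that the expansions weigh a fixed positive multiple of its old weight. So the new representation is exact, and the width has grown by a factor $O(\log n)$.

After a number of such steps that depends only on $\Phi$, all thresholds equal 1. For $\Gamma_1$, one step suffices: encode the function by Lemma 1, and use a unary predicate to distinguish degree 0 from degree at least 2. ∎

### 5.2 Skolemization Needs Polynomial Width

The step from level 1 to level 0 is more expensive, and it is easier to analyze.

**Theorem 4.** *For $n\ge3$, every exact level-0 representation of the uniform problem on $\forall x\exists y:R(x,y)$ has width at least $n$. Conversely, every problem on a fixed $\mathbf C^2$ sentence with a cardinality constraint has an exact level-0 representation of width $n^{O(1)}$.*

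*Proof.* An exact representation has a model of positive weight in which $R$ restricts to a directed $n$-cycle on $\Delta$. Suppose that distinct $x,x'\in\Delta$ have the same 1-type. Since $n\ge3$, we can name them so that the successor $y$ of $x$ is not $x'$.

Exchange the 2-tables of $(x,y)$ and $(x',y)$. There are no demands, so the result is a model of the same weight. But $x$ now has no successor in $\Delta$, which contradicts exactness. Hence at least $n$ 1-types are valid.

For the upper bound, start from Lemma 2. Use evidence on $\lceil\log_2n\rceil$ unary predicates to number the elements. For each demand $i$, let further unary predicates store $t_i$ increasing element numbers at each $x$ satisfying $\alpha_i$, and zeros at every other element.

Replace the demand by the following universal condition: if $\alpha_i(x)$ holds and the number of $y$ is at most the last number stored at $x$, then $\varphi_i(x,y)$ holds exactly when the number of $y$ is stored at $x$. The stored numbers must then be those of the first $t_i$ witnesses. So a structure has exactly one expansion if it meets the demands, and none otherwise. We have added $O(\log n)$ unary predicates. ∎

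## 6 Conclusion and Future Work

With signed weights and cardinality constraints, auxiliary predicates reduce all of $\mathbf C^2$ to universal sentences of constant width. With nonnegative weights, each quantifier $\exists_{\ge k}$ adds expressive power. The reduction of [16] extends to every finite degree set, but no fixed reduction by projection extends it to $\mathbf C^2$. In the worst case, an exact reduction costs polylogarithmic width at any fixed positive level and polynomial width at level 0.

Three questions remain. First, for $\Gamma_1$ at level 1, our bounds $(\log n)^{1/9}$ and $O(\log n)$ leave the exponent open. Second, we do not know whether Theorem 3 holds with cardinality constraints of polylogarithmic length. Third, Lemma 4 relies on exchanging 2-tables between elements of the same type, which need not preserve a linear order or tree axiom. It would be interesting to know whether either axiom collapses the hierarchy.

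## Appendix A: Proof of Lemma 5

Let $T$ be the prescribed sum. Define
$$\mathcal Q=\Big\{\xi\in\mathbb R_{\ge0}^V:\ \sum_v\xi_v=s,\ \sum_v\xi_vv=T\Big\},\qquad H(\xi)=\sum_v\xi_v\log\frac{s}{\xi_v\,v!}.$$
The histogram $\nu$ ranges over the integer points of $\mathcal Q$. The unnormalized weight of such a point $\xi$ is $(s!/\xi!)\prod_v(v!)^{-\xi_v}$. By the standard entropy bounds on multinomial coefficients [4, Section 11.1], this weight lies between $(s+1)^{-|V|}e^{H(\xi)}$ and $e^{H(\xi)}$.

Let $\xi^*$ be the unique maximizer of $H$ on $\mathcal Q$. By Pinsker's inequality, entropy is 1-strongly concave in the $\ell_1$-norm on probability vectors. Hence
$$H(\xi)\le H(\xi^*)-\frac{\|\xi-\xi^*\|_1^2}{2s}\qquad(\xi\in\mathcal Q).\tag{12}$$

We next find an integer point of almost maximal weight. We use the proximity theorem of Cook, Gerards, Schrijver and Tardos [3] with zero objective. It states the following. Suppose that a polyhedron in $\mathbb R^j$ contains an integer point and is defined by an integer matrix whose subdeterminants are at most $\Theta$ in absolute value. Then each of its points is within $\ell_\infty$-distance $j\Theta$ of one of its integer points.

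The equations of $\mathcal Q$ have $K+1$ rows, and their columns $(1,v)$ have Euclidean norm at most $L+1$. Hadamard's inequality lets us take $\Theta=(L+1)^{K+1}$. Since $|V|\le(L+1)^K$, some integer point $\xi^\circ\in\mathcal Q$ satisfies
$$\|\xi^\circ-\xi^*\|_\infty\le E:=(L+1)^{2K+1}.$$

The function $z\log z$ varies by less than 1 on $[0,1]$ and is $(1+\log r)$-Lipschitz on $[1,r]$. So each summand of $H$ differs at $\xi^\circ$ and $\xi^*$ by at most $1+E(1+2\log r+\log L!)$. Therefore
$$H(\xi^\circ)\ge H(\xi^*)-O\big((L+1)^{3K+3}\log r\big).$$
There are at most $(s+1)^{|V|}$ integer points in $\mathcal Q$. Comparing their weights with that of $\xi^\circ$ and using (12), we get
$$\mathbb P\big[\|\nu-\xi^*\|_1>u\big]\le\exp\Big(O\big((L+1)^{3K+3}\log r\big)-\frac{u^2}{2r}\Big).$$

It remains to approximate $\xi^*$ by a point $s\,p_\lambda$. For $\kappa>0$, let $\xi^\kappa$ maximize
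$$H(\xi)-\kappa\Big\|\sum_v\xi_vv-T\Big\|_2^2$$
subject only to $\xi\ge0$ and $\sum_v\xi_v=s$. All coordinates of $\xi^\kappa$ are positive, because $-z\log z$ has infinite slope at 0. The Lagrange conditions give $\xi^\kappa=s\,p_\lambda$ with
$$\lambda_c=\exp\Big(-2\kappa\Big(\sum_v\xi^\kappa_vv-T\Big)_c\Big).$$
The penalized value at $\xi^\kappa$ is at least $H(\xi^*)$. So every limit point of $\xi^\kappa$ as $\kappa\to\infty$ lies in $\mathcal Q$ and has $H\ge H(\xi^*)$, and hence equals $\xi^*$. Choosing $\kappa$ with $\|\xi^\kappa-\xi^*\|_1\le1$ completes the proof. ∎

## References

[1] P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[2] D. Buchman and D. Poole. Negative probabilities in probabilistic logic programs. *International Journal of Approximate Reasoning* 83, 2017.

[3] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 1986.

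[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[5] B. V. Gnedenko and A. N. Kolmogorov. *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, 1954.

[6] S. M. Kazemi, A. Kimmig, G. Van den Broeck and D. Poole. Domain recursion for lifted inference with existential quantifiers. *StarAI Workshop*, 2017.

[7] A. Kuusisto and C. Lutz. Weighted model counting beyond two-variable logic. *LICS*, 2018.

[8] O. Kuželka. Complex Markov logic networks: expressivity and liftability. *UAI*, 2020.

[9] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *Journal of Artificial Intelligence Research* 70, 2021.

[10] B. D. McKay and N. C. Wormald. Uniform generation of random regular graphs of moderate degree. *Journal of Algorithms* 11, 1990.

[11] Q. Meng, J. Pu, H. Niu, Y. Wang, Y. Wang and O. Kuželka. On knowledge compilation for two-variable first-order logic. arXiv:2605.11796, 2026.

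[12] S. Sun, A. Klipfel, O. Kuželka, Y. Wang and Y. Chang. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391, 2026.

[13] J. Tóth and O. Kuželka. Complexity of weighted first-order model counting in the two-variable fragment with counting quantifiers: a bound to beat. arXiv:2404.12905, 2024.

[14] G. Van den Broeck, W. Meert and A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.

[15] Y. Wang, T. van Bremen, Y. Wang and O. Kuželka. Domain-lifted sampling for universal two-variable logic and extensions. *AAAI*, 2022.

[16] Y. Wang, J. Pu, Y. Wang and O. Kuželka. On exact sampling in the two-variable fragment of first-order logic. *LICS*, 2023. arXiv:2302.02730.

[17] Y. Wang, J. Pu, Y. Wang and O. Kuželka. Lifted algorithms for symmetric weighted first-order model sampling. *Artificial Intelligence*, 2024. arXiv:2308.08828.

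[18] K. Zou, V. Kůla, Y. Wang, Y. Wang, Y. Chang and O. Kuželka. Practical lifted sampling for two-variable logic with counting quantifiers. arXiv:2612.16091, 2026.
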